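# Explicit MPC Solutions in Which No Inequality Is Redundant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main cost of the multi-parametric quadratic programming (mp-QP) algorithm of Tøndel, Johansen and Bemporad is one redundancy test for each inequality of each critical region. We determine how many inequalities can survive these tests. Under the nondegeneracy assumptions of their facet-crossing theorem, a partition with $f_0$ regions has on average at most $\log_2 f_0$ facets per region, and fewer than four if there are two parameters. Three parameters suffice to attain the logarithmic bound. It is also attained by fixed plants. Every controllable single-input plant of order at least five admits an open set of outputs and positive definite weights for which MPC with a one-sided output bound has, at every horizon $N$, exactly $2^N$ regions with $N$ facets each. The same holds with a one-sided input bound for an open set of plants. With symmetric input bounds it holds, on part of the state space, for a plant with six states and two inputs.

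*Key words:* Predictive control; Multi-parametric programming; Piecewise linear controllers; Lower bounds; Neighborly cubical polytopes

## 1 Introduction

An explicit model predictive control (MPC) law is affine on each critical region of an mp-QP (Bemporad *et al.*, 2002). Tøndel *et al.* (2003) showed that, in the absence of degeneracy, crossing a facet changes the optimal active set by one known index. Their Algorithm 1 therefore needs no artificial cuts. It does need the facets, and finds them by solving one LP per inequality. This step takes more than 60% of the time in their double integrator example. It reappears in the algorithm of Columbano *et al.* (2008), and Arnström and Axehill (2024) still identify it as the main burden of methods that compute facets.

There is reason to hope that most of this work is avoidable. If the Hessian is diagonal and the constraints are simple bounds, the partition is a hyperplane arrangement. A region in $\mathbb R^n$ then has at most $2n$ facets on average, however many constraints there are (Fukuda *et al.*, 1991). Under the linear independence constraint qualification (LICQ), a generic partition looks locally like an arrangement of bent hyperplanes. If a similar bound held for it, only $O(1)$ inequalities per region would matter for a fixed plant, and a better algorithm might save a factor proportional to the horizon.

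We show that no such bound holds. Section 3 proves an upper bound that is logarithmic in the number of regions. Section 4 attains it with three parameters, the least number possible, and finds the largest order of the number of faces of every dimension when $n$ is odd. Section 5 contains the main result, Theorem 3: the bound is attained at all horizons by one time-invariant problem, and by every sufficiently small perturbation of it. Section 6 draws the consequences for the algorithm.

Earlier worst-case examples for parametric QP count regions (Gärtner *et al.*, 2012; Mairal and Yu, 2012). They have one parameter, so each region has at most two facets. Many facets are easy to obtain if LICQ may fail on them. Constraints $z\ge \ell_i(x)$ on a scalar $z$ can reproduce a Voronoi diagram, and in $\mathbb R^3$ its cells can be pairwise adjacent (Dewdney and Vranch, 1977). Degeneracy also underlies the example of Spjøtvold *et al.* (2006). All problems constructed below satisfy LICQ everywhere.

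The closest earlier work is in polytope theory. Joswig and Ziegler (2000) constructed $(2r+2)$-dimensional polytopes with the $r$-skeleton of an arbitrarily large cube, following the spheres of Babson *et al.* (1997); see also Ziegler (2004) and Sanyal and Ziegler (2010). Section 4 adapts their idea of mirroring and slightly deforming a neighborly polytope to strictly convex QPs. There the deformation is chosen after the number of constraints. For a fixed plant it must be chosen once, work at every horizon, and come from a Riccati equation. This is the contribution of Section 5.

## 2 From Linear MPC to Sign Vectors

Let $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$, with $x_0=x\in\mathbb R^n$ and $(A,B)$ controllable. The MPC problem is to minimize

$$J=x_N^TPx_N+\sum_{t=0}^{N-1}\left(x_t^TQx_t+u_t^TRu_t\right)$$

over $u_0,\dots,u_{N-1}$, subject to bounds on these inputs or on $y_1,\dots,y_N$. Unless stated otherwise, $Q\succ0$, $R\succ0$, and $P$ solves the algebraic Riccati equation. Thus $P$ is the unique positive definite matrix for which an identity

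$$x^TQx+u^TRu+x_+^TPx_+-x^TPx=(u-Kx)^T\Psi(u-Kx) \tag{1}$$

holds, where $x_+=Ax+Bu$ and $\Psi=R+B^TPB$. Both $P$ and $K=-\Psi^{-1}B^TPA$ depend smoothly on the data. Summing (1) gives

$$J=x^TPx+\sum_{t=0}^{N-1}(u_t-Kx_t)^T\Psi(u_t-Kx_t). \tag{2}$$

After an affine change of variables the problem becomes

$$\min_z\ \tfrac12z^THz\quad\text{s.t.}\quad Gz\le W+Sx, \tag{3}$$

with $H\succ0$ and $q$ constraints. Let $\Omega\subseteq\mathbb R^n$ be an open convex set of feasible parameters on which LICQ holds at the optimum. We take $\Omega=\mathbb R^n$ if no other set is named. The optimal slacks $w(x)$ and multipliers $\lambda(x)$ are unique and continuous on $\Omega$ (Tøndel *et al.*, 2003, Theorem 1).

**Definition 1** *The **sign vector** of $x$ is $\operatorname{sign}(w(x)-\lambda(x))$. Its entries $+$, $0$ and $-$ mark the inactive, weakly active and strongly active constraints. A **cell** is the set of all $x\in\Omega$ with a given sign vector, if this set is nonempty. The number of cells of dimension $n-k$ is $f_k$.*

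For a set $\mathcal A$ of linearly independent constraints, solve the KKT equations with $w_i=0$ on $\mathcal A$ and $\lambda_i=0$ elsewhere. Collect the remaining $q$ unknowns in an affine function $s^{\mathcal A}(x)$. The critical region of $\mathcal A$ is

$$CR_{\mathcal A}=\{x: s^{\mathcal A}(x)\ge0\}. \tag{4}$$

These are the inequalities that Algorithm 1 tests for redundancy. The sign vector of $x\in\Omega$ determines whether $x\in CR_{\mathcal A}$ and which inequalities are tight. Conversely, within $CR_{\mathcal A}$ the tight inequalities determine the sign vector. The cells are therefore the relative interiors of the faces of the critical regions, intersected with $\Omega$.

Below, *region* means a full-dimensional critical region, and only regions and facets that meet $\Omega$ are counted. The mean number of facets per region is $2f_1/f_0$.

**Definition 2** *The problem is **regular** on $\Omega$ if the sign vector has no zero on any $n$-dimensional cell and exactly one zero on each $(n-1)$-dimensional cell.*

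Together with LICQ, these are the assumptions of Theorem 2 in Tøndel *et al.* (2003), imposed on all regions and facets. By continuity, neighboring regions then differ in exactly one sign. Their adjacency graph is a subgraph of the $q$-cube, with $f_0$ vertices and $f_1$ edges.

**Definition 3** *For $r\ge1$, the problem is **$r$-complete** if every vector in $\{+,0,-\}^q$ with $k\le r$ zeros is the sign vector of a cell of dimension $n-k$.*

A cell with more than $r$ zeros then lies in a proper face of the closure of a cell with $r$ zeros. An $r$-complete problem is thus regular, and

$$f_k=\binom qk2^{q-k},\qquad k\le r .$$

Every active set has a region, every inequality in (4) defines its own facet, and the adjacency graph is the whole $q$-cube.

## 3 Upper Bounds on the Partition

**Theorem 1** *Let the problem be regular on $\Omega$. Then $2f_1/f_0\le\log_2f_0$, and $2f_1/f_0<4$ if $n\le2$. Moreover, with $c_n$ depending only on $n$,*

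$$f_k\le c_n\,f_0\,(1+\log_2f_0)^{\min(k,\lfloor n/2\rfloor)} . \tag{5}$$

**Proof:** The first claim is the edge-isoperimetric inequality for the cube (Harper, 1964). We recall its proof because we also need the ordering it produces. We show by induction that a set $V$ of cube vertices spans at most $\frac12|V|\log_2|V|$ edges, and can be ordered so that each vertex has at most $\log_2|V|$ later neighbors.

Split $V$ by a nonconstant coordinate into parts of sizes $a\le b$, and list the smaller part first. Each vertex has at most one neighbor in the other part. It therefore has at most $\max(1+\log_2a,\log_2b)\le\log_2(a+b)$ later neighbors. The number of edges is at most

$$\tfrac12a\log_2a+\tfrac12b\log_2b+a\le\tfrac12(a+b)\log_2(a+b),$$

since the binary entropy of $\tau\le\frac12$ is at least $2\tau$.

For $n\le2$ the adjacency graph is simple, planar and bipartite, so $f_1<2f_0$.

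For (5), assign each cell to the earliest region containing it. If a facet of this region contains the cell, so does the neighbor across that facet, and that neighbor must come later. Let $\Pi$ be the polyhedron defined by only those facets of the region that lead to later neighbors. There are $h\le\log_2f_0$ of them. Near any point of an assigned cell, $\Pi$ coincides with the region. Distinct assigned cells thus give distinct faces of $\Pi$, with dimensions preserved. Finally, $\Pi$ has at most $\binom hk$ faces of codimension $k$. By the upper bound theorem (McMullen, 1970) it has at most $c_n(1+h)^{\lfloor n/2\rfloor}$ faces in total. □

## 4 Extremal Problems with Few Parameters

Let $\mathcal I$ be $[0,\infty)$ or $[-1,1]$, and consider

$$\min_{u\in\mathcal I^m}\ \tfrac12u^THu-u^T(Fx+c). \tag{6}$$

The substitution $z=u-H^{-1}(Fx+c)$ gives the form (3), and LICQ always holds. The next lemma copies the faces of one polyhedron into every region.

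**Lemma 1** *Let $m\ge n\ge2$, let $\ell_n,\dots,\ell_{m-1}$ be affine functions, and put*

$$\mathcal L=\{s\in\mathbb R^m: s_i=\ell_i(s_1,\dots,s_{n-1}),\ n\le i\le m-1\}.$$

*There are $H\succ0$, $F$ and $c$ with the following property. Take $s\in\mathcal L\cap\mathcal I^m$, let $Z$ be the set of $i$ for which $s_i$ is an endpoint of $\mathcal I$, and suppose that $\mathcal L$ projects onto $\mathbb R^Z$. For each $i\notin Z$, prescribe that $u_i$ is free, or that a chosen bound on it is strongly active. Then (6) has a cell of dimension $n-|Z|$ on which these prescriptions hold and the bounds $u_i=s_i$, $i\in Z$, are weakly active.*

*The property survives small changes of $H$, $F$ and $c$. If the $\ell_i$ are linear, one can take $c=0$.*

**Proof:** Let $\pi$ be the projection onto $\mathcal I$, and let $\Phi(\omega)=2\pi(\omega)-\omega$. Both act on vectors componentwise. The endpoints of $\mathcal I$ divide the line into open intervals. The map $\Phi$ fixes the endpoints, and sends each of these intervals affinely onto a set containing the interior of $\mathcal I$.

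A prescription selects a relatively open box $\mathcal B\subset\mathbb R^m$. Its $i$th factor is $\{s_i\}$ for $i\in Z$, the interior of $\mathcal I$ for a free variable, and the interval beyond the chosen endpoint otherwise. There are finitely many such boxes. Consider the equations

$$\begin{aligned}\omega_i&=x_i, && 1\le i\le n,\\ \varepsilon\,\omega_{i+1}&=\Phi(\omega_i)-\ell_i(\Phi(\omega_1),\dots,\Phi(\omega_{n-1})), && n\le i\le m-1 .\end{aligned} \tag{7}$$

They are affine on $\mathbb R^n\times\mathcal B$. For $\varepsilon=0$, the second line says that $\Phi(\omega)\in\mathcal L$. It has a solution in $\mathcal B$, namely the preimage of $s$. By the assumption on $Z$, its solution set has dimension $n-|Z|$, while $\dim\mathcal B=m-|Z|$. Hence (7) is solvable on $\mathbb R^n\times\mathcal B$ and has full row rank there. These two properties together persist under small changes of the coefficients. Fix $\varepsilon>0$ for which they hold on all the boxes concerned.

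Divide the second line of (7) by $\varepsilon$ and substitute the definition of $\Phi$. The matrix multiplying $\omega$ is unit lower triangular, and the one multiplying $\pi(\omega)$ is strictly lower triangular. So (7) is equivalent to

$$\omega+L\pi(\omega)=F_0x+c_0 \tag{8}$$

with $L$ strictly lower triangular. Put $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^m)$ and

$$H=D+DL+L^TD,\qquad F=DF_0,\qquad c=Dc_0 .$$

As $\delta\downarrow0$, we have $D^{-1/2}HD^{-1/2}\to I$ and $D^{-1}H\to I+L$. In particular, $H\succ0$ for small $\delta$.

A vector $u$ solves (6) exactly when $u=\pi(\omega)$ for $\omega=u+D^{-1}(Fx+c-Hu)$. This condition reads

$$\omega+(D^{-1}H-I)\pi(\omega)=F_0x+c_0,$$

and the multipliers are $\delta^i|\omega_i-\pi(\omega_i)|$. For small $\delta$ it is a small perturbation of (8), so its solutions in $\mathbb R^n\times\mathcal B$ form a nonempty set of dimension $n-|Z|$. Since $x$ determines $\omega$, this set projects injectively onto the required cell. With $D$ fixed, the same argument covers nearby $H$, $F$ and $c$. □

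**Theorem 2**

*(a) Let $r\ge1$ and $n=2r+1$. For every $m\ge n$ there is an $r$-complete problem (6) with $\mathcal I=[0,\infty)$ which also satisfies*

$$f_k\ge\binom{\lfloor (m-1)/2\rfloor}{r}2^{m-k},\qquad r<k\le n .$$

*Hence the first bound in Theorem 1 is attained for $n=3$, and (5) has the right order for every odd $n\ge3$ and every $k\le n$.*

*(b) For $n=3$ and every $m\ge3$ there is a problem (6) with $\mathcal I=[-1,1]$ and $c=0$ that has $3^m$ regions. In each region, every free variable contributes two facets and every saturated variable one.*

**Proof:** (a) Let $\mathcal L$ consist of the vectors $(\psi(1),\dots,\psi(m-1),s_m)$, where $\psi$ is a monic polynomial of degree $2r$ and $s_m$ is arbitrary. Any $2r$ values of $\psi$ can be prescribed, and they determine $\psi$. For $Z'\subseteq\{1,\dots,m-1\}$ with $|Z'|\le r$, take

$$\psi(t)=t^{2r-2|Z'|}\prod_{j\in Z'}(t-j)^2,\qquad s_m\in\{0,1\}.$$

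Lemma 1 gives $r$-completeness.

For $r<k\le2r$, let $Z'$ consist of $r$ odd numbers not exceeding $m-2$. Replace $k-r$ of the squares by $(t-j)(t-j-1)$, and put $s_m=1$. The resulting vector is nonnegative and has $k$ zeros. For $k=2r+1$, replace all the squares and put $s_m=0$. Different sets $Z'$ give different zero sets, and each zero set gives $2^{m-k}$ cells.

(b) Take pairwise nonparallel unit vectors $v_1,\dots,v_{m-1}\in\mathbb R^2$, and let $\mathcal L$ consist of the vectors $(v_1^T\theta,\dots,v_{m-1}^T\theta,s_m)$. The choice $\theta=0$, $s_m=0$ gives $Z=\emptyset$. The choices $\theta=\pm v_j$, $s_m=0$ and $\theta=0$, $s_m=\pm1$ put any single coordinate at either endpoint. Apply Lemma 1. □

The problem in (b) is an MPC problem with three states, $m$ inputs, $N=1$ and the terminal weight $P=I$. To see this, take $A=-I/\tau$, $B=\tau F^T$ and $R=H-\tau^2FF^T$ with $\tau>0$ small.

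## 5 Extremal Problems with a Fixed Plant

In Lemma 1 the numbers $\varepsilon$ and $\delta$ depend on $m$. For a fixed plant we need estimates that are uniform in the horizon. The KKT equations will become a linear recurrence whose coefficients switch with the active set. We first show that a recurrence with widely separated coefficients has suitable nonnegative solutions, however it switches.

Throughout this section,

$$n\ge5,\qquad r=\left\lfloor\frac{n-3}2\right\rfloor,\qquad p(\zeta)=\sum_{j=1}^{n-1}(-1)^j\beta^{j^2}\zeta^j .$$

The number $\beta>0$ is sufficiently small. The required smallness, and all constants in $O(\cdot)$, depend on $n$ only.

**Lemma 2** *Let $\mu\in\{n-1,n\}$. Consider the equations*

$$\sum_{j=t-N+1}^{\mu}c_{t,j}\,s_{t-j}=0,\qquad \mu\le t\le N-1, \tag{9}$$

*in $s_0,\dots,s_{N-1}$, and assume that*

$$\begin{aligned}&\tfrac12\le(-1)^j\beta^{-j^2}c_{t,j}\le2 && \text{for }1\le j\le n-1,\\ &|c_{t,n}|\le2\beta^{n^2} && \text{if }\mu=n,\\ &|c_{t,j}|\le2 && \text{for }j\le0 .\end{aligned} \tag{10}$$

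*Then for every index set $Z$ with $|Z|\le r$, there is a solution that vanishes on $Z$ and is positive elsewhere. Moreover, the solution space projects onto $\mathbb R^Z$.*

**Proof:** If $N\le\mu$ there are no equations, so let $N>\mu$. Fix $i\in\{1,\dots,n-2\}$ and put $\theta_i=\beta^{2i+1}$. We look for a positive solution with $s_0=1$ whose ratios $\rho_l=s_l/s_{l-1}$ all lie in $[\theta_i/5,5\theta_i]$. Equation $t$ of (9) can be written as

$$\rho_{t-i}=-\frac{c_{t,i+1}}{c_{t,i}}-\sum_{j\ne i,i+1}\frac{c_{t,j}}{c_{t,i}}\,\frac{s_{t-j}}{s_{t-i-1}} . \tag{11}$$

The first term on the right lies in $[\theta_i/4,4\theta_i]$. If all ratios lie in the stated interval, term $j$ of the sum has absolute value at most $4\cdot5^{|i+1-j|}\beta^{E_j}\theta_i$, where

$$E_j=\begin{cases}(j-i)(j-i-1), & j\ge1,\\ i(i+1)+(2i+1)|j|, & j\le0 .\end{cases}$$

All these exponents are at least 2, and the bounds for $j\le0$ form a geometric series. The sum is therefore $O(\beta^2)\theta_i$ uniformly in $N$. For small $\beta$ its absolute value is at most $\theta_i/20$.

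Define a map on vectors of ratios by the right side of (11), assigning the value $\theta_i$ to any ratio that does not occur on the left. It maps the box $[\theta_i/5,5\theta_i]^{N-1}$ continuously into itself. By Brouwer's theorem it has a fixed point, which gives a positive solution $\varphi_i$ of (9).

Set $\varphi_i(N)=\theta_i\varphi_i(N-1)$, and extend $\varphi_i$ to half-integers by taking geometric means of neighboring values. For $i<i'$, the quotient $\varphi_i/\varphi_{i'}$ grows by a factor of at least $1/(5\beta)$ in each half-step.

Take $h\le n-2$ points $t_1<\dots<t_h$ of this finer grid, and expand $\det[\varphi_i(t_l)]_{i,l\le h}$ over permutations. Any permutation other than the order-reversing one can be turned into it by transpositions, each of which multiplies the corresponding product by at least $1/(5\beta)$. If $5\beta\,(n-2)!<1$, the order-reversing term exceeds all the others together. The determinant is then nonzero, with a sign that depends only on $h$.

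Taking the points of $Z$ proves the claim about the projection. Next take $h=2|Z|+1\le n-2$. Let $s_t$ be the determinant whose first column belongs to the point $t$ and whose other columns belong to the points of $Z\cup(Z+\frac12)$, in increasing order. This is a linear combination of the $\varphi_i(t)$, so it solves (9), and it vanishes on $Z$. An integer $t\notin Z$ is preceded by an even number of those points, as in Gale's evenness condition for cyclic polytopes. Hence $s_t$ has the same nonzero sign for all such $t$, and either $s$ or $-s$ is the required solution. □

**Lemma 3** *Let $(A,B)$ be a controllable single-input pair of order $n$, and let $K$ be a row vector. Suppose that the coefficients of*

$$\det(I-\zeta A)\quad\text{and}\quad\det(I-\zeta(A+BK))$$

*are sufficiently close to those of $1+p(\zeta)$ and $1-p(\zeta)$, respectively, with a tolerance depending only on $n$ and $\beta$. Then for every $N\ge1$ and every $b\in\mathbb R$, the problem*

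$$\min\ \tfrac12\sum_{t=0}^{N-1}(u_t-Kx_t)^2\quad\text{s.t.}\quad u_t\ge b,\quad 0\le t<N,$$

*is $r$-complete.*

**Proof:** Write $e_t=u_t-Kx_t$. Then $e=Tu-\mathcal Ox$, where $(\mathcal Ox)_t=KA^tx$, and $T$ is the lower triangular Toeplitz matrix with symbol

$$1-\zeta K(I-\zeta A)^{-1}B=\frac{\det(I-\zeta(A+BK))}{\det(I-\zeta A)} .$$

We first reduce this fraction. At the nominal values, the characteristic polynomials of $A$ and $A+BK$ are $z^n(1\pm p(1/z))$. Their sum is $2z^n$, so their only common root is $0$, and it is simple in both. Nearby polynomials therefore have at most one common root, which is simple and close to $0$. Cancel it if it exists.

The symbol becomes $d(\zeta)/a(\zeta)$, of McMillan degree $\mu\in\{n-1,n\}$. Here $a_0=d_0=1$, and both polynomials have degree at most $\mu$. We choose the tolerance so that their coefficients differ from those of $1+p$ and $1-p$ by at most $\beta^{n^2}$. Since $(A,B)$ is controllable, its part observable through $K$ is a minimal realization. The sequences $(KA^tx)_{t\ge0}$ are thus exactly the solutions $o$ of $\sum_ja_jo_{t-j}=0$, $t\ge\mu$.

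Assume first that $b=0$, so that $w=u$. Stationarity reads $\lambda=T^Te$. Equivalently,

$$e_t=\sum_{l=0}^{N-1-t}h_l\lambda_{t+l},\qquad\text{where}\quad \frac{a(\zeta)}{d(\zeta)}=\sum_{l\ge0}h_l\zeta^l .$$

On the closed unit disk $a/d=1+O(\beta)$, so $h_0=1$ and $|h_l|\le1$ by Cauchy's estimate. A pair $(w,\lambda)$ satisfies stationarity for some $x$ if and only if $Tw-e$ lies in the range of $\mathcal O$. By the description of that range, this means

$$\sum_ja_je_{t-j}-\sum_jd_jw_{t-j}=0,\qquad\mu\le t\le N-1 . \tag{12}$$

The coefficient of $w_{t-j}$ in (12) is $-d_j$, with $d_j=0$ for $j<0$. The coefficient of $\lambda_{t-j}$ is

$$g_j=\sum_{i=\max(j,0)}^{\mu}a_ih_{i-j} .$$

For $1\le j\le n-1$, both $g_j$ and $-d_j$ equal $(-1)^j\beta^{j^2}(1+O(\beta))$. For $j=n$ both have absolute value at most $\beta^{n^2}$, and for $j\le0$ at most 2.

Now fix a sign vector whose zero set $Z$ has at most $r$ elements, and let $\mathcal A$ be the set of its negative entries. Put $(w_l,\lambda_l)=(0,s_l)$ for $l\in\mathcal A$, and $(w_l,\lambda_l)=(s_l,0)$ otherwise. Then (12) takes the form (9), with $c_{t,j}=g_j$ if $t-j\in\mathcal A$ and $c_{t,j}=-d_j$ otherwise. The bounds (10) hold for every $\mathcal A$.

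The solution space of this system is the range of the linear map $s^{\mathcal A}$. By Lemma 2 there is a state $\bar x$ at which $s^{\mathcal A}$ vanishes on $Z$ and is positive elsewhere. The components of $s^{\mathcal A}$ indexed by $Z$ are also linearly independent. The cell is therefore nonempty and has dimension $n-|Z|$.

For general $b$, only a constant vector is added to $s^{\mathcal A}$. By the independence just shown, there is a state $x'$ at which the new components indexed by $Z$ vanish. For large $\tau$, the state $x'+\tau\bar x$ has the prescribed sign vector. The dimension of the cell is unchanged. □

It remains to obtain such a gain from positive definite weights.

**Theorem 3** *Let $n\ge5$ and $r=\lfloor(n-3)/2\rfloor$. Consider single-input MPC with $Q\succ0$, $R>0$ and the Riccati terminal weight.*

*(a) There is a nonempty open set of data $(A,B,Q,R)$ of order $n$ for which the problem with the constraints $u_t\ge u_{\min}$ alone is $r$-complete, for every $N$ and every $u_{\min}\in\mathbb R$.*

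*(b) For every controllable pair $(A,B)$ of order $n$ there are $C$, $Q$ and $R$ for which the problem with the constraints $y_t\ge y_{\min}$ alone, on a scalar output, is $r$-complete for every $N$ and every $y_{\min}\in\mathbb R$. This remains true on a neighborhood of $(A,B,C,Q,R)$ that does not depend on $N$.*

*In both cases there are $2^N$ regions in $\mathbb R^n$, each with $N$ facets.*

**Proof:** In controller canonical coordinates,

$$x_+=(\xi,x^{1},\dots,x^{n-1})^T,\qquad \xi=u+\alpha^Tx,$$

where superscripts denote components and $\alpha\in\mathbb R^n$ specifies the plant. Let $\bar a,\bar d\in\mathbb R^n$ be the coefficient vectors of $1+p$ and $1-p$, with the constant terms first. With $\Delta=\operatorname{diag}(n-1,\dots,1,0)$ we have

$$x_+^T\Delta x_+-x^T\Delta x=n\xi^2-\|x_+\|^2 .$$

For $\gamma\in\{0,1\}$ define

$$Q_\gamma=\operatorname{diag}(1-n,1,\dots,1)+(n+\gamma)\bar d\bar d^T-\gamma\bar a\bar a^T,\qquad P_\gamma=Q_\gamma+\Delta .$$

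Since $Q_\gamma=I+O(\beta)$, both matrices are positive definite. The preceding identity gives

$$x^TQ_\gamma x+\gamma(\bar a^Tx_+)^2+x_+^TP_\gamma x_+-x^TP_\gamma x=(n+\gamma)(\bar d^Tx_+)^2 . \tag{13}$$

(a) Choose $\alpha$ so that $u=\bar a^Tx_+$. Then $\det(I-\zeta A)=1+p(\zeta)$. Take $Q=Q_1$ and $R=1$. Identity (13) is now (1), with $P=P_1$ and $u-Kx=\bar d^Tx_+$. The closed loop satisfies $\bar d^Tx_+=0$, so $\det(I-\zeta(A+BK))=1-p(\zeta)$. By (2) and the continuity of $K$, Lemma 3 applies to these data and to all nearby data.

(b) Now $\alpha$ is given. Take $C=\bar a^T$. For $\gamma=0$, identity (13) is (1) with $Q=Q_0$, $R=0$, $P=P_0$ and $\Psi=n$. Its closed-loop polynomial is again $1-p$. Keep $P=P_0$, take $R>0$ small, and define

$$Q=P-A^TPA+A^TPB(R+B^TPB)^{-1}B^TPA .$$

Then $Q$ is close to $Q_0\succ0$, the matrix $P$ solves the Riccati equation, and the closed-loop polynomial is close to $1-p$.

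Since $CB=1$, we may use $v_t=y_{t+1}=CAx_t+CBu_t$ as the input. The new pair is controllable, and its free motion satisfies $\bar a^Tx_+=0$, so its open-loop polynomial is $1+p$. The closed-loop matrix is unchanged, and $u-Kx$ is a nonzero multiple of $v-K_vx$, where $K_v=C(A+BK)$. The constraints become $v_t\ge y_{\min}$, so Lemma 3 applies. For nearby data, $CB$ remains nonzero and both polynomials vary continuously, so the lemma still applies. □

**Example 1.** For $n=5$, the plant in (a) is

$$A=\begin{bmatrix}\beta&-\beta^4&\beta^9&-\beta^{16}&0\\1&0&0&0&0\\0&1&0&0&0\\0&0&1&0&0\\0&0&0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\\0\\0\end{bmatrix}.$$

The weights are $R=1$ and $Q=\operatorname{diag}(-4,1,1,1,1)+6\bar d\bar d^T-\bar a\bar a^T$, where

$$\bar a=(1,-\beta,\beta^4,-\beta^9,\beta^{16})^T,\qquad \bar d=(1,\beta,-\beta^4,\beta^9,-\beta^{16})^T .$$

The value $\beta=10^{-3}$ meets the smallness conditions above. The plant is stable, $Q$ is close to the identity, and the only constraint can be taken as $u_t\ge-1$. □

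Theorem 3 uses one-sided bounds. Fixed symmetric bounds can be handled with one more state and one more input.

**Theorem 4** *Take $A$, $B$ and $Q$ from Example 1, and consider*

$$x_+=Ax+B(u+v),\qquad \eta_+=\eta+v,\qquad |u|\le1,\quad|v|\le1,$$

*with stage cost $x^TQx+\eta^2+(u+v)^2+v^2$ and the Riccati terminal weight. For every $N$ there is $\delta_N>0$ such that the problem is regular on*

$$\Omega_N=\{(x,\eta):\ \|x\|<\delta_N,\ \eta<-N-2\},$$

*and has exactly $2^N$ regions there, each with $N$ facets.*

**Proof:** In the inputs $w=u+v$ and $v$, the dynamics and the cost separate. The part that depends on $v$ is

$$J_2=P_\eta\eta_N^2+\sum_{t<N}(\eta_t^2+v_t^2),\qquad P_\eta\ge1 .$$

Set $v_t=1$ for all $t$. Let $w$ solve the problem of Example 1 with the bound $w_t\ge0$, and let $\lambda$ be its multipliers. Both $w$ and $\lambda$ tend to zero with $x$. Choose $\delta_N$ so that $w_t<2$ and $\lambda_t<2$ on $\Omega_N$.

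Then $u_t=w_t-1\in[-1,1)$. Give the bound $u_t\ge-1$, that is, $w_t-v_t+1\ge0$, the multiplier $\lambda_t$. Stationarity in $w$ holds. Since $\eta_l<-2$ for all $l\le N$, we have $\partial J_2/\partial v_t<-2$. Stationarity in $v_t$ therefore holds with the positive multiplier $-\partial J_2/\partial v_t-\lambda_t$ on the bound $v_t\le1$.

The candidate is thus optimal, and only the signs of the $N$ bounds $u_t\ge-1$ vary on $\Omega_N$. They are the signs of Theorem 3(a) with $u_{\min}=0$. The cells of that problem are cones, so all of them meet the ball $\|x\|<\delta_N$. □

## 6 Cost of the Off-Line Algorithm

Algorithm 1 of Tøndel *et al.* (2003) keeps a list $L_{cand}$ of active sets that have been found but not explored. It leaves the order of exploration free.

**Corollary 1** *Apply Algorithm 1 on the whole state space to a problem of Theorem 3, with $N\ge2$. None of its redundancy tests removes an inequality of (4), and every description of the regions by lists of inequalities has at least $Nf_0$ entries. Whatever the order of exploration, $L_{cand}$ at some time contains at least $\binom N{\lfloor N/2\rfloor}$ active sets, which is of order $f_0/\sqrt{\log f_0}$.*

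**Proof:** The first claim is 1-completeness. Each pass through the main loop explores one more vertex of the $N$-cube. After the pass, $L_{cand}$ contains every unexplored neighbor of an explored vertex. By the vertex-isoperimetric theorem of Harper (1966), any set of $\sum_{i<k}\binom Ni$ vertices has at least $\binom Nk$ neighbors outside it, for $1\le k\le N$. Take $k=\lfloor N/2\rfloor$. □

On these problems the algorithm solves one LP for each inequality that it must output. One might still hope to shorten the output by storing repeated hyperplanes only once, or by merging regions with the same first input. Generically this gains only a constant factor.

**Theorem 5** *Let $u_{\min}=-1$. For almost all data in the open set of Theorem 3(a), the following holds for every $N$. The $N2^{N-1}$ facets lie on distinct hyperplanes, and the optimal first input consists of exactly $2^{N-1}+1$ distinct affine laws. Every finite covering of $\mathbb R^n$ by polyhedra on which the first input is affine uses at least $(N+1)2^{N-2}$ distinct hyperplanes.*

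**Proof:** Each facet is labeled by a pair $(\mathcal A,t)$ with $t\notin\mathcal A$. It lies on the zero set of the slack $s_t^{\mathcal A}(x)=\kappa+\ell x$, where $\kappa$ and the row vector $\ell$ are rational functions of $(A,B,K)$. We show that different pairs give different rational functions $\ell/\kappa$.

It suffices to check this on any family of matrices, controllable or not. Take

$$A=\operatorname{diag}(1,\nu,0,\dots,0),\qquad B=(1,0,\dots,0)^T,\qquad K=\tau(1,1,0,\dots,0).$$

Then $T=I-\tau L$, where $L$ has ones below the diagonal and zeros elsewhere. Solve the equations $(T^T(Tu-\mathcal Ox))_l=0$ for $l\notin\mathcal A$, with $u_l=-1$ for $l\in\mathcal A$. Writing $\ell_2$ for the second entry of $\ell$, we obtain for fixed $N$ and $\nu$

$$\kappa=1-\tau|\mathcal A|+O(\tau^2),\qquad \ell_2=\tau\nu^t+\tau^2\Big(\sum_{l<t}\nu^l-\sum_{l\in\mathcal A}\nu^l\Big)+O(\tau^3).$$

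Hence

$$\frac{\ell_2}{\kappa}=\tau\nu^t+\tau^2\Big(\sum_{l<t}\nu^l+\sum_{l\in\mathcal A}(\nu^t-\nu^l)\Big)+O(\tau^3).$$

As polynomials in $\nu$, the first coefficient determines $t$, and the second then determines $\mathcal A$. For $t=0$, the function $\ell_2$ itself determines $\mathcal A$. Equality of two hyperplanes, or of two unsaturated first-input laws, is therefore confined to a null set of triples $(A,B,K)$. The union of these sets over all $N$ is still null.

Where $A$ is invertible, the map $(A,B,Q,R)\mapsto(A,B,K)$ is a submersion. Indeed, with $A$, $B$ and $R$ fixed, $Q\mapsto P$ has the smooth inverse displayed in the proof of Theorem 3. The linear map $P\mapsto v=PB$ is onto, and $v\mapsto-v^TA/(R+B^Tv)$ is a local diffeomorphism because $R>0$. The exceptional data thus form a null set as well.

For all other data, the $2^{N-1}$ regions with $0\notin\mathcal A$ carry distinct nonconstant laws, and the remaining regions carry $u_0=-1$. The law changes across the $(N-1)2^{N-2}$ facets between regions of the first kind, and across the $2^{N-1}$ facets with $t=0$. No point of such a facet is interior to a polyhedron on which the first input is affine. The facet is therefore covered by finitely many bounding hyperplanes of the covering, and one of them must contain it. □

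## 7 Conclusions

For regular problems, the largest mean number of facets per region jumps from less than four with two parameters to $\log_2f_0$ with three. The larger value occurs at every horizon for fixed plants, and with one-sided bounds it survives perturbation of the plant and the weights. In the worst case, the product of regions and constraints in the cost estimate of Tøndel *et al.* (2003) is thus the size of the polyhedral solution itself.

These are bounds on exact polyhedral descriptions. They do not exclude cheaper ways to certify a facet, and they do not apply to methods that return only active sets. The regions constructed here can be very thin, and when the lower bound is negative they can lie far from the origin. No claim is made for a bounded set of states fixed independently of $N$. We have not determined whether a fixed single-input plant of order three or four can be 1-complete at all horizons, nor the right exponent in (5) for even $n\ge4$.
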